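# Two-Component Mixture of Regression Models with a Vanishing Mixing Proportion: Limit Laws for the Modified EM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the modified EM algorithm of Huang and Yao (2012) when one of two regression components is absent on an interval of a univariate covariate. The component parameters are held at root-$n$ consistent estimates, and the variance of the absent component is assumed to be less than twice that of the other. Under regularity conditions, the algorithm returns a positive proportion inside the interval, of exact order $h^2+(nh)^{-2/3}$, where $h$ is the bandwidth. The local likelihood estimate that it is meant to compute has order $(nh)^{-1/2}$. When $nh^4\to0$, the rescaled output converges to the unique positive solution of $U''+UW'=U^2$, where $W'$ is white noise. When $nh^4\to\infty$, it converges to a deterministic curve that depends on the whole interval but not on the size of the proportion outside it. For known component parameters we also obtain the limit in the critical case.

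**Keywords:** Boundary parameter, EM algorithm, Kernel regression, Mixture of regression models, White noise potential

## 1. INTRODUCTION

Mixtures of regressions (Goldfeld and Quandt, 1973) describe a population made up of latent groups, each with its own regression line. Young and Hunter (2010) and Huang and Yao (2012) let the group sizes depend nonparametrically on a covariate $z$. With two groups and $\mathbf x=(1,x^T)^T$, the model is

$$Y|_{X=x,Z=z}\sim\{1-\pi(z)\}N(\mathbf x^T\boldsymbol\beta_1,\sigma_1^2)+\pi(z)N(\mathbf x^T\boldsymbol\beta_2,\sigma_2^2).\tag{1.1}$$

Huang and Yao estimate $\pi(\cdot)$ by local likelihood and prove asymptotic normality when $0<\pi(z)<1$. For faster computation they suggest a modified EM algorithm, which alternates one global E-step with kernel smoothing of the posterior probabilities. They justify it by an asymptotic ascent property.

In their CO$_2$-GDP data, the high-emission group becomes rarer as GDP grows. This suggests a question: what does the algorithm report in a region where a group has disappeared? For a boundary parameter one expects the positive part of a normal variable, at the usual rate (Chernoff, 1954; Self and Liang, 1987). That is the answer for local likelihood. We show that the modified EM algorithm behaves quite differently.

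The algorithm belongs to the family of smoothed EM methods of Silverman et al. (1990). The global E-step is also used by Huang et al. (2013) and Skhosana and Yao (2026); Xiang et al. (2019) review the area. Deb et al. (2022) study likelihood estimation of covariate-dependent proportions, and Battey et al. (2024) study nonstandard boundary behaviour of a constant proportion. To our knowledge, no rate or limit law is available for a smoothed EM estimate where the proportion vanishes.

The closest mathematical work is in population genetics, where the same recursion describes selection and migration. Its global stability for two types goes back to Karlin and Campbell (1980). Klimek and Rosati (2023) obtain a Fisher–KPP evolution with random potential as the scaling limit of a population under random selection. Our problem concerns the equilibrium, whose order of magnitude is not known in advance.

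For model (1.1), with root-$n$ estimates of the component parameters held fixed and $\sigma_2^2<2\sigma_1^2$, we establish the following under the conditions of Section 5.

(a) Inside an interval where $\pi=0$, the output has exact order $h^2+(nh)^{-2/3}$. It is therefore pointwise root-$n$ consistent there precisely when $h\asymp n^{-1/4}$.

(b) The limit changes at $nh^4\asymp1$. Below this threshold it is a positive stationary process whose law, after scaling, involves no unknown quantity. Above it the limit is deterministic and nonlocal.

(c) When $nh^4\to0$, the limit responds to local alternatives of size $(nh)^{-2/3}$, which leave the pointwise limit law of the local likelihood estimate unchanged.

Section 2 describes the algorithm and states the results. Section 3 works out two examples, and Section 4 discusses what remains open. Conditions and proofs are collected in Section 5.

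## 2. ESTIMATION PROCEDURE AND ASYMPTOTIC PROPERTIES

### 2.1 The Modified EM Algorithm

Let $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, be a random sample from (1.1), where $Z$ has density $f$ on $[0,1]$ and may be a coordinate of $X$. Let $\boldsymbol\eta$ collect the regression coefficients and variances. With $\phi$ the normal density, put

$$L=\frac{\phi(Y|\mathbf x^T\boldsymbol\beta_2,\sigma_2^2)}{\phi(Y|\mathbf x^T\boldsymbol\beta_1,\sigma_1^2)},\qquad g(p,L)=\frac{pL}{1+p(L-1)}.$$

Write $\hat L_i$ for the likelihood ratio of observation $i$ at an estimate $\hat{\boldsymbol\eta}$. Given a current proportion function $p(\cdot)$, the E-step computes $g\{p(Z_i),\hat L_i\}$. The M-step replaces $p$ by

$$Tp(z)=\frac{\sum_i K_h(Z_i-z)\,g\{p(Z_i),\hat L_i\}}{\sum_i K_h(Z_i-z)},\qquad K_h(\cdot)=h^{-1}K(\cdot/h).\tag{2.1}$$

This is the algorithm proposed after equation (2.14) of Huang and Yao (2012), with the design points as grid points.

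**Theorem 1** *Assume Conditions (A)–(F) in Section 5. With probability tending to one, $T$ has exactly one fixed point $\hat\pi$ with values in $(0,1)$, and $T^lp\to\hat\pi$ as $l\to\infty$ for every $p:[0,1]\to[0,1]$ that is neither identically $0$ nor identically $1$ on the design points. Moreover, $\sup_z|\hat\pi(z)-\pi(z)|\to0$ in probability.*

The convergence statement is of the type proved by Karlin and Campbell (1980). We include a short proof.

### 2.2 Asymptotic Properties

Let $[a,b]$, with $0<a<b\le1$, be a maximal interval on which $\pi=0$. Define the *gap* by $G=(a,b)$ if $b<1$, and by $G=(a,1]$ if $b=1$. Let $\mathrm E_j$ denote expectation when $Y$ is drawn from component $j$, and set

$$\tau^2(z)=\mathrm E_1\{(L-1)^2\mid Z=z\},\qquad \kappa=\int y^2K(y)\,dy,\qquad \nu=\int K^2(y)\,dy.$$

**Theorem 2** *Assume Conditions (A)–(F). For each $z\in(a,b)$, the ratio*

$$\frac{\hat\pi(z)}{h^2+(nh)^{-2/3}}$$

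*and its reciprocal are both $O_p(1)$. In addition, $\sqrt n\int_a^b\hat\pi(z)\,dz\to\infty$ in probability.*

Thus $h\asymp n^{-1/4}$ gives the parametric rate at each point of $(a,b)$, but no admissible bandwidth gives it for the total spurious mass.

The limits solve differential equations with a rough coefficient. For continuous $B$ and continuously differentiable $u$, the product $uB'$ means the distribution $(uB)'-u'B$. A *solution* is a $C^1$ function satisfying the equation in the sense of distributions. Let $W$ be a two-sided standard Brownian motion.

**Theorem 3** *Assume Conditions (A)–(F). All convergence below is uniform on compact sets.*

*(a) Almost surely, the equation*

$$U''+UW'=U^2\tag{2.2}$$

*has exactly one positive solution on $\mathbb R$, and this solution is a stationary process. Suppose that $nh^4\to0$ and $z_0\in(a,b)$, and put*

$$r_n=\left\{\frac{2}{\kappa\tau^2(z_0)f^2(z_0)\,n^2h^2}\right\}^{1/3},\qquad s_n=\left\{\frac{\kappa^2f(z_0)\,nh^4}{4\tau^2(z_0)}\right\}^{1/3}.$$

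*Then $r_n^{-1}\hat\pi(z_0+s_n\,\cdot)\xrightarrow{D}U$.*

*(b) If $nh^4\to\infty$, then $h^{-2}\hat\pi\xrightarrow{P}V$ on $G$. Here $V$ is the unique positive solution of*

$$\frac{\kappa}{2f^2}(f^2V')'=\tau^2V^2\tag{2.3}$$

*with $V(a+)=\infty$, and with $V(b-)=\infty$ if $b<1$ or $V'(1)=0$ if $b=1$.*

*(c) If $nh^4\to\lambda\in(0,\infty)$ and $\hat{\boldsymbol\eta}=\boldsymbol\eta$, then $h^{-2}\hat\pi\xrightarrow{D}V_\lambda$ on $G$. Here $V_\lambda$ is the unique positive solution, under the boundary conditions of (b), of*

$$\frac{\kappa}{2f^2}(f^2V_\lambda')'+V_\lambda B'=\tau^2V_\lambda^2,\qquad B(z)=\int_a^z\frac{\tau}{\sqrt{\lambda f}}\,dW.\tag{2.4}$$

An informal calculation explains these equations. For small $p$, the E-step changes $p$ by about $p(L-1)-p^2L(L-1)$. In the gap the first term is centred noise, and the second has mean $-\tau^2p^2$. Smoothing adds a term of order $h^2p''$. On a length scale $s$, the three terms balance when $h^2/s^2\asymp(ns)^{-1/2}\asymp p$. This gives $s_n$ and $r_n$. Once $s_n$ reaches the length of the gap, diffusion from its ends takes over.

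The limit in (b) does not involve the values of $\pi$ outside the gap. Halving the true proportion everywhere leaves the first-order error inside the gap unchanged.

### 2.3 Comparison with Local Likelihood

Let $\check\pi(z)$ maximize $\sum_iK_h(Z_i-z)\log\{1+p(\hat L_i-1)\}$ over $p\in[0,1]$. This is the estimate covered by the asymptotic theory of Huang and Yao (2012). Part (a) below is the classical boundary phenomenon, included for comparison.

**Theorem 4** *Assume Conditions (A)–(F), and let $z_0\in(a,b)$.*

*(a) $\sqrt{nh}\,\check\pi(z_0)\xrightarrow{D}\max(N,0)$, where $N$ is normal with mean zero and variance $\nu/\{f(z_0)\tau^2(z_0)\}$.*

*(b) Let $nh^4\to0$, and let $\mu\ge0$ be a $C^1$ function with compact support. Suppose the data are generated with $\pi(z)+r_n\mu\{(z-z_0)/s_n\}$ in place of $\pi(z)$. Then (a) still holds, whereas $r_n^{-1}\hat\pi(z_0+s_n\,\cdot)$ converges in law to the positive solution of $U''+U(W'+\mu)=U^2$.*

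Hence $\hat\pi$ has a faster rate than $\check\pi$ in the gap whenever $nh^5\to0$. Part (b) identifies the source of the gain when $nh^4\to0$: the algorithm pools information over a range $s_n\gg h$. Since $U$ determines $W'+\mu=U-U''/U$, different alternatives $\mu$ give different limit laws.

## 3. EXAMPLES

**Example 1.** Let $Z$ be uniform, let $\sigma_1=\sigma_2=\sigma$, and let the regression lines be parallel with vertical separation $\Delta\sigma>0$. Then $\tau^2=e^{\Delta^2}-1$. For $b<1$, equation (2.3) integrates to $V'^2=4\tau^2(V^3-V_0^3)/(3\kappa)$, where $V_0$ is the value at the midpoint of the gap. A second integration shows that, when $nh^4\to\infty$,

$$h^{-2}\hat\pi\Big(\frac{a+b}2\Big)\xrightarrow{P}\frac{\kappa\,\mathrm{Beta}(1/6,1/2)^2}{3\tau^2(b-a)^2}\approx\frac{17.7\,\kappa}{\tau^2(b-a)^2}.$$

The error is of order $h^2$, although $\pi$ and all its derivatives vanish throughout the kernel window.

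**Example 2.** Huang and Yao (2012) use bandwidths of order $n^{-1/5}$ and, for undersmoothing, $n^{-1/3}$. These fall on opposite sides of the threshold.

Table 1: Orders of the two estimates at an interior point of the gap

| $h$ | Local likelihood | Modified EM | Limit of modified EM |
|---|---|---|---|
| $n^{-1/3}$ | $n^{-1/3}$ | $n^{-4/9}$ | stationary process (2.2) |
| $n^{-1/4}$ | $n^{-3/8}$ | $n^{-1/2}$ | random curve (2.4), for known $\boldsymbol\eta$ |
| $n^{-1/5}$ | $n^{-2/5}$ | $n^{-2/5}$ | deterministic curve (2.3) |

## 4. DISCUSSION

The results show that an asymptotic ascent property does not identify the estimator that an algorithm computes. In the gap, local likelihood returns exactly zero about half of the time, while the modified EM output is positive with probability tending to one.

Three extensions remain open. With more than two components, the monotonicity of $T$ used in our proofs is lost. If $\sigma_2^2\ge2\sigma_1^2$, then $L$ has infinite variance under the first component, and we expect different rates. Finally, we do not treat the fully iterated scheme, in which $\hat{\boldsymbol\eta}$ is updated too. The last statement of Theorem 2 suggests that a gap may destroy its root-$n$ consistency, but we have not proved this.

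## 5. PROOFS

**Regularity Conditions**

A. The sample is i.i.d. The density $f$ is positive and $C^1$ on $[0,1]$. The vector $X$ is bounded, and its conditional law given $Z=z$ is weakly continuous in $z$.

B. The function $\pi$ is continuous, and $[a,b]$, with $0<a<b\le1$, is a connected component of $\{\pi=0\}$.

C. $0<\sigma_2^2<2\sigma_1^2$, and $\tau(z)>0$ for all $z$.

D. $K$ is a symmetric Lipschitz density, positive on $(-1,1)$ and zero elsewhere, and $K'$ has bounded variation.

E. $h\to0$ and $nh/\log^3n\to\infty$.

F. $\hat{\boldsymbol\eta}-\boldsymbol\eta=O_p(n^{-1/2})$.

Condition (D) covers the Epanechnikov kernel. In (F), $\hat{\boldsymbol\eta}$ may depend on the sample in any way.

We write $m(p,L)=L/\{1+p(L-1)\}$, so that $g=pm$. The function $g$ is increasing in both arguments, and hence $T$ preserves order. The *window* at a point is the support of the kernel centred there, and $C$ denotes a generic positive constant.

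For bounded continuous $q$, define

$$\Delta_n(q)=\sup_I\frac1h\Big|\frac1n\sum_{Z_i\in I}q(\hat L_i)-\int_I\mathrm E\{q(L)|z\}f(z)\,dz\Big|,$$

where $I$ ranges over subintervals of $[0,1]$ of length at most $2h$. If $\varphi$ is continuous, is supported on a window and has total variation $\mathrm{TV}(\varphi)$, integration by parts gives

$$\Big|\frac1n\sum_i\varphi(Z_i)q(\hat L_i)-\int_0^1\varphi\,\mathrm E\{q(L)|z\}f\,dz\Big|\le h\,\Delta_n(q)\,\mathrm{TV}(\varphi).\tag{5.1}$$

**Lemma 1.** $\Delta_n(1)=O_p[\{\log n/(nh)\}^{1/2}]$, and $\Delta_n(q)=o_p(1)$.

**Proof.** For any fixed bounded function of the observation, Bernstein's inequality gives the first rate uniformly over intervals with ends in $n^{-1}\mathbb Z$. The largest cell count of this grid is $O_p(\log n)$, so the rate holds for all intervals.

Next bracket $q(\hat L_i)$ by the supremum and infimum of $q(L_i)$ over parameters within distance $\delta$ of $\boldsymbol\eta$. Since $X$ is bounded, the conditional mean width of this bracket tends to zero with $\delta$, uniformly in $z$. ∎

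**Proof of Theorem 1.** We first construct functions with $Tp_0\ge p_0$. Fix $z_1$ and $0<p_*<\pi(z_1)$. Choose $\rho>0$ so that $\pi>p_*$ within distance $2\rho$ of $z_1$ and $z_1\pm\rho\notin\{0,1\}$. Put $p_0(z)=p_*(1-|z-z_1|/\rho)_+$. Direct calculation gives

$$\mathrm E\{m(p,L)|z\}=1+(1-p)\{\pi(z)-p\}\,\mathrm E_1\Big\{\frac{(L-1)^2}{1+p(L-1)}\Big|z\Big\}.$$

By compactness there are $M$ and $\delta>0$ such that $\mathrm E\{m(p,L)\wedge M|z\}\ge1+\delta$ for $0\le p\le p_*$ and $|z-z_1|\le2\rho$.

The function $m\wedge M$ is Lipschitz in $p\in[0,p_*]$, uniformly in $L$, so Lemma 1 holds for it uniformly in $p$. By (5.1), uniformly over $z$ with $p_0(z)>0$,

$$Tp_0(z)\ge(1+\delta)\tilde p(z)-o_p(1)\bar p(z).$$

Here $\tilde p$ is the normalized kernel average of $p_0$ over $[0,1]$, and $\bar p$ is the maximum of $p_0$ on the window.

We have $\tilde p\ge\{1-o(1)\}p_0$ and $\tilde p\ge\bar p/C$. If $p_0(z)\ge\sqrt h$, both follow from the Lipschitz property. Otherwise the window lies inside $(0,1)$, and $p_0$ is convex on it and is at least $\bar p/2$ on the quarter of it nearest to $z_1$. Thus $Tp_0\ge p_0$ with probability tending to one.

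No moment condition was used. Exchanging the components therefore gives, around any point where $\pi<1$, an inverted tent $p_1\ge\pi$ with $Tp_1\le p_1$.

Call two design points neighbours if their distance is less than $h$. By Lemma 1 we may assume that every interval of length $h/2$ in $[0,1]$ contains a design point, so that the neighbour graph is connected, and that some $\hat L_i\ne1$. Every starting function allowed in the theorem then has values in $(0,1)$ after $n$ steps. The iterates $T^lp_0$ increase and stay below $p_1$, so they converge to a fixed point $\hat\pi$ with values in $(0,1)$.

For $A>1$, the map $g(\cdot,A)$ multiplies odds by $A$, is strictly concave, and commutes with $g(\cdot,L)$. Jensen's inequality gives

$$Tg(p,A)\le g(Tp,A),\tag{5.2}$$

and the reverse inequality holds for $A<1$.

Let $p,p'$ be interior fixed points, and suppose the largest odds ratio of $p'$ to $p$ on the design is $A>1$, attained at $Z_j$. Then $Tp'\le Tg(p,A)\le g(p,A)$ holds with equality at $Z_j$. It follows that the maximum is also attained at every neighbour $Z_i$, and that $g\{p(Z_i),\hat L_i\}=p(Z_j)$ for all these $i$. Taking $i=j$ gives $\hat L_j=1$. By connectedness all $\hat L_j$ equal one, a contradiction. This proves uniqueness.

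By (5.2), the iterates from $g(\hat\pi,A)$ and $g(\hat\pi,1/A)$ converge monotonically to $\hat\pi$. Any interior starting vector lies between these two for large $A$, which proves convergence.

In particular, $p_0\le\hat\pi\le p_1$ with probability tending to one, for each choice of $p_0$ and $p_1$. Finitely many such choices bracket $\pi$ to any prescribed accuracy, which proves uniform consistency. ∎

**Rescaling.** By passing to subsequences, it suffices to consider two cases.

- Case I: $nh^4\to0$. Fix $z_0\in(a,b)$, and put $\ell=(nh^4)^{1/3}$ and $\theta=1$.
- Case II: $nh^4\to\lambda\in(0,\infty]$. Put $z_0=0$, $\ell=1$ and $\theta=\lambda^{-1/2}$.

Define

$$\varepsilon=h/\ell,\qquad t_i=(Z_i-z_0)/\ell,\qquad f_n(t)=f(z_0+\ell t),\qquad u_n(t)=\varepsilon^{-2}\hat\pi(z_0+\ell t).$$

In both cases $\varepsilon^2\asymp h^2+(nh)^{-2/3}$, $(n\ell)^{-1/2}\varepsilon^{-2}\to\theta$, and $\Delta_n(1)=o_p(\varepsilon)$.

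Just outside the gap we need a lower bound for $L$ that has mean one. Since $\mathrm E_2(L|z)=1+\tau^2(z)>1$, there is an $M$ with $e(z)=\mathrm E_2(L\wedge M|z)\ge1$ for all $z$. Let $L^*=L$ for an observation from latent class 1, and $L^*=(L\wedge M)/e(Z)$ for one from class 2. Then $\mathrm E(L^*|z)=1$.

Define $\hat L_i^*$ from $\hat L_i$ in the same way, and put $\xi_i=\hat L_i^*-1$. We have $\hat L_i^*\le\hat L_i$, with equality in the gap.

The functions $\tau_\pm(z)=\mathrm E\{(L^*-1)_\pm L^*|z\}$ are continuous, and $\tau_+-\tau_-=\tau^2$ on $[a,b]$. From now on, $\tau^2$ denotes this difference also outside $[a,b]$.

In Case I, $J$ denotes an arbitrary compact interval, the rescaled gap is $\mathbb R$, and $f,\tau,\tau_\pm$ in limiting expressions denote their values at $z_0$. In Case II, $J$ is a compact interval that is a neighbourhood of $[a,b]$ in $(0,1]$ and on which $\tau^2>0$. It excludes $1$ if $b<1$.

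**Lemma 2.** (a) For some $\gamma\in(0,1]$, $(n\ell)^{-1}\sum_{t_i\in J}(1+|\xi_i|)^{2+\gamma}=O_p(1)$. Uniformly over intervals $I\subset J$,

$$\frac1{n\ell}\sum_{t_i\in I}\frac{(\xi_i)_\pm(1+\xi_i)}{f(Z_i)}\xrightarrow{P}\int_I\tau_\pm.$$

(b) Let $B_n$ be the step function that vanishes at a fixed point of $J$ and jumps by $\xi_i/\{n\ell\varepsilon^2f(Z_i)\}$ at $t_i$. Then $B_n$ is tight on $J$, with continuous limit points. Unless $\lambda\in(0,\infty)$ and $\boldsymbol\eta$ is estimated, $B_n\xrightarrow{D}\theta\int\tau f^{-1/2}dW$.

**Proof.** Let $\Gamma$ be the supremum of $L^*$ plus its Lipschitz constant in the parameter, over a small ball around $\boldsymbol\eta$. In class 2, $\Gamma\le C(1+Y^2)$. In class 1,

$$\Gamma\le C\exp\{(\sigma_1^{-2}-\sigma_2^{-2}+\delta)Y^2/2\},$$

where $\delta>0$ can be made arbitrarily small by shrinking the ball. Condition (C) therefore gives $\sup_z\mathrm E(\Gamma^{2+\gamma}|z)<\infty$ for some $\gamma>0$.

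When $\hat{\boldsymbol\eta}=\boldsymbol\eta$, the assertions follow from the law of large numbers and the functional central limit theorem for triangular arrays (van der Vaart, 1998, Theorem 19.28). The moment bound and $n\ell\to\infty$ give the Lindeberg condition.

Estimating $\boldsymbol\eta$ changes $\xi_i$ by at most $\|\hat{\boldsymbol\eta}-\boldsymbol\eta\|\Gamma_i$. This does not affect (a). It changes the increment of $B_n$ over $I$ by $O_p(n^{-1/2}\varepsilon^{-2})\{|I|+o_p(1)\}$, uniformly in $I$. The factor $n^{-1/2}\varepsilon^{-2}$ is bounded, and it tends to zero unless $\lambda\in(0,\infty)$. ∎

**The limit equation.** For continuous $S$, let

$$\mathcal D_Su=\frac{\kappa}{2f^2}(f^2u')'+uS'.$$

We remove the rough term by the exponential substitution used for the parabolic Anderson model (e.g., Hairer and Labbé, 2015). If $\Phi'=2S/\kappa$, then $\mathcal D_S(e^{-\Phi}w)=e^{-\Phi}\mathcal A_Sw$, where

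$$\mathcal A_Sw=\frac\kappa2\big(w''-2\Phi'w'+\Phi'^2w\big)+\kappa\frac{f'}f(w'-\Phi'w).$$

The coefficients of $\mathcal A_S$ are continuous. Thus $\mathcal D_Su$ is continuous exactly when $w=e^\Phi u$ is $C^2$. For any continuous $B$, the equation

$$\mathcal D_Bu=\tau^2u^2\tag{5.3}$$

becomes a classical differential equation for $w$. When $\mathcal D_Bu$ and $\mathcal D_Bv$ are continuous, the Wronskian $\omega=f^2(uv'-vu')$ is $C^1$, and

$$\frac\kappa2\,\omega'=f^2(u\,\mathcal D_Bv-v\,\mathcal D_Bu).\tag{5.4}$$

An end of $[c,d]\subset J$ is called *free* if it is the point $z=1$ in Case II, and *fixed* otherwise. Solutions of (5.3) are required to satisfy $u'=0$ at a free end.

**Lemma 3.** (a) For $0<M\le\infty$, equation (5.3) has a unique positive solution $U^M_{c,d}$ on $(c,d)$ with value $M$ at the fixed ends. It increases with $M$, and $U^M_{c,d}\to U^\infty_{c,d}$ as $M\to\infty$.

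(b) In Case II, $U^\infty_{c,d}\to U^\infty_{a,b}$ on $G$ as $[c,d]$ increases to $G$ or decreases to $[a,b]$.

(c) In Case I, let $B=\tau f^{-1/2}W$. The following hold almost surely. The largest Dirichlet eigenvalue of $\mathcal D_B$ on $[-R,R]$ is positive for large $R$. Equation (5.3) has a unique positive solution on $\mathbb R$. This solution is the limit, as $R\to\infty$, of both $U^\infty_{-R,R}$ and $U^0_{-R,R}=\lim_{M\downarrow0}U^M_{-R,R}$.

**Proof.** We begin with a bound of the type due to Keller (1957) and Osserman (1957). Near any point $t_0$, let $\chi>0$ solve $\mathcal D_B\chi=0$ with $\chi(t_0)=1$ and $\chi'(t_0)=0$. With $u=\chi y$ and $ds=dt/(f\chi)^2$, equation (5.3) becomes

$$y_{ss}=k(s)y^2,\qquad k=2f^4\tau^2\chi^5/\kappa>0.$$

Start from a point $s_1$ and move in a direction in which the convex function $y$ does not decrease. Then $y_s^2\ge\{y^3-y(s_1)^3\}/C$, so $y$ cannot remain finite beyond distance $Cy(s_1)^{-1/2}$. Hence positive solutions are bounded on compact sets away from the fixed ends, uniformly over solutions. At a free end we use $y_s=0$ and move inwards.

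By the mean value theorem and Gronwall's inequality, a bound on $w$ gives bounds on $w'$ and $w''$. Monotone limits of positive solutions are therefore solutions. A nonnegative solution is positive or identically zero, by uniqueness for the initial value problem.

If $u\to\infty$ at $t_0$, then $y_s^2\sim2ky^3/3$, and consequently

$$u(t)\sim3\kappa\,\tau^{-2}(t_0)(t-t_0)^{-2}.\tag{5.5}$$

We also have a comparison principle: if $u,v$ are positive solutions and $\limsup v/u\le1$ at the fixed ends, then $v\le u$. Indeed, at a maximum of $v/u$ exceeding one, we would have $\omega=0$ and, by (5.4), $\omega'>0$. Since $(v/u)'=\omega/(fu)^2$, the point would be a strict local minimum.

(a) Uniqueness and monotonicity follow from comparison and (5.5). If there is a free end, add a constant to $B$ so that $B(1)=0$; the condition there becomes $w'(1)=0$. For finite $M$, $w=0$ is a lower solution, and a large constant, independent of $[c,d]\subset J$, is an upper solution. A solution exists between them (De Coster and Habets, 2006). Letting $M\uparrow\infty$ gives $U^\infty_{c,d}$.

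(b) Both limits are monotone, so they are solutions. By uniqueness it suffices to show that they are infinite at the fixed ends. The first limit dominates $U^\infty_{a,b}$. The second dominates every $U^M_{c,d}$ with $[c,d]\supset[a,b]$ in the approximating sequence. For fixed finite $M$ these functions are uniformly bounded, hence uniformly Lipschitz, and they equal $M$ at their fixed ends. So the second limit has lower limit at least $M$ at the fixed ends of $[a,b]$, for every $M$.

(c) The operator $\mathcal A_B$ is a regular Sturm–Liouville operator. By Rayleigh's principle, the largest eigenvalue $\zeta$ is the supremum of

$$-\frac\kappa2\int\psi'^2-\int(\psi^2)'B$$

over $\psi$ vanishing at $\pm R$ with $\int\psi^2=1$. Disjoint translates of one smooth bump give i.i.d. nondegenerate normal values. Thus $\zeta>0$ for large $R$.

Let $\psi\ge0$ be the corresponding eigenfunction, with maximum one, and let $u$ be a positive solution on $[-R,R]$. At the maximum of $\psi/u$, (5.4) gives $u\ge\zeta/\tau^2$. Hence $u\ge\zeta\psi/\tau^2$ everywhere, and $U^0_{-R,R}>0$ on $(-R,R)$.

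By comparison, $U^0_{-R,R}$ increases to the minimal positive solution $u$ on $\mathbb R$, and $U^\infty_{-R,R}$ decreases to the maximal one, $v$. They are measurable functions of $B$, since uniqueness makes $U^M_{c,d}$ continuous in $B$ for finite $M$. Being extremal, they commute with shifts of $B'$, so $(u,v)$ is stationary. Their Wronskian is then stationary and, by (5.4), nondecreasing. It must be constant, and (5.4) gives $u=v$. ∎

**The smoothing operator.** The next lemma is the main step. It corrects a test function so that the noise in (2.1) cancels. The idea of perturbing the test function is that of Evans (1989).

Given numbers $m_i$, equal to one unless $t_i\in[c,d]$, define

$$S_n(t)=\frac1{n\ell\varepsilon^2}\sum_{t_i\le t}\frac{m_i-1}{f(Z_i)},\qquad \mathcal D_nv(t)=\frac{\sum_iK_\varepsilon(t_i-t)\{m_iv(t_i)-v(t)\}}{n\ell\varepsilon^2f_n(t)}.$$

If there is a free end, extend $f$ beyond it as a positive $C^1$ function and put

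$$\mathcal E_nv(t)=\varepsilon^{-2}\int_1^\infty K_\varepsilon(s-t)\frac{f(s)}{f(t)}\{v(s)-v(t)\}\,ds.$$

Otherwise put $\mathcal E_n=0$. For $t\le1$ and small $\varepsilon$, this term is nonnegative if $v$ increases near $1$, and nonpositive if $v$ decreases near $1$.

**Lemma 4.** Consider a sequence of data sets with $\Delta_n(1)=o(\varepsilon)$ and $S_n\to S$ uniformly, where $S$ is continuous. Let $\Phi'=2S/\kappa$. There are Lipschitz functions $\Phi_n$, with $\Phi_n\to\Phi$ and $\Phi_n'\to\Phi'$ locally uniformly, such that

$$(\mathcal D_n+\mathcal E_n)(e^{-\Phi_n}w)(t)=e^{-\Phi(t)}\mathcal A_Sw(t)+o(1)\|w\|_t+O(\operatorname{osc}_tw'').$$

Here $\|w\|_t$ is the maximum of $|w|+|w'|+|w''|$ on $[t-\varepsilon,t+\varepsilon]$, and $\operatorname{osc}_t$ is the oscillation there. The estimate is uniform in $t\in J$ and in functions $w$ that are $C^2$ on that window.

**Proof.** Let $P(x)=(2/\kappa)\int(y-|x|)_+K(y)\,dy$. Then $K-\delta_0=\kappa P''/2$, where $\delta_0$ is the unit mass at zero. The Fourier transform of $P$ is $2\{1-\hat K(x)\}/(\kappa x^2)$, which is positive everywhere and equals one at zero.

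Wiener's lemma states that a nonzero multiple of $\delta_0$ plus an integrable function has a convolution inverse of the same form, provided its Fourier transform never vanishes. It applies to $P-P''=P+(2/\kappa)(\delta_0-K)$. By Condition (D),

$$H=(P-P'')^{-1}*(K-K'')$$

is a finite signed measure. It has mass one and satisfies $P*H=K$.

Let $H_\varepsilon$ be its dilation by $\varepsilon$, and define $\Phi_n'=(2/\kappa)H_\varepsilon*S_n$ with $\Phi_n(c)=\Phi(c)$. The stated convergence holds because $S$ is bounded and uniformly continuous. We also have the exact identity

$$\varepsilon^{-2}(K_\varepsilon*\Phi_n-\Phi_n)(t)=\frac\kappa2(P_\varepsilon*\Phi_n')'(t)=\int K_\varepsilon(s-t)\,dS_n(s)=:N_n(t).\tag{5.6}$$

Let $v=e^{-\Phi_n}w$. Its Lipschitz constant on the window is at most $C\|w\|_t$. Split $m_iv(t_i)-v(t)$ into $(m_i-1)v(t_i)$ and $v(t_i)-v(t)$. The first part contributes

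$$v(t)N_n(t)+\int K_\varepsilon(s-t)\Big\{\frac{f_n(s)}{f_n(t)}v(s)-v(t)\Big\}dS_n(s).$$

The integrand has total variation at most $C\|w\|_t$, and $\operatorname{osc}_tS_n\to0$ uniformly. Integration by parts shows that the integral is $o(1)\|w\|_t$.

For the second part, apply (5.1) with $q=1$. The error is at most $C\varepsilon^{-1}\Delta_n(1)\|w\|_t=o(1)\|w\|_t$. After adding $\mathcal E_nv(t)$, the main term is

$$\varepsilon^{-2}\int K(y)\Big\{1+\varepsilon y\frac{f'}f(t)+o(\varepsilon)\Big\}\{v(t+\varepsilon y)-v(t)\}\,dy.\tag{5.7}$$

Put $d_y=\Phi_n(t+\varepsilon y)-\Phi_n(t)=\varepsilon y\Phi'(t)+o(\varepsilon)$. Taylor expansion gives

$$e^{\Phi_n(t)}\{v(t+\varepsilon y)-v(t)\}=-d_yw+\varepsilon yw'+\frac{\varepsilon^2y^2}2(w''-2\Phi'w'+\Phi'^2w)+o(\varepsilon^2)\|w\|_t+O(\varepsilon^2\operatorname{osc}_tw''),$$

with the functions on the right evaluated at $t$. By (5.6), $\varepsilon^{-2}\int K(y)d_y\,dy=N_n(t)$. Therefore (5.7) equals $-v(t)N_n(t)+e^{-\Phi(t)}\mathcal A_Sw(t)$, up to the stated errors. The two terms containing $N_n$ cancel. ∎

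In particular, let $\mathcal D_Sv$ be continuous on $[c,d]$, and extend $e^\Phi v$ to a $C^2$ function. Then $v_n=e^{\Phi-\Phi_n}v$ has the same sign as $v$, the functions $v_n,v_n'$ converge locally uniformly to $v,v'$, and

$$(\mathcal D_n+\mathcal E_n)v_n\to\mathcal D_Sv\quad\text{uniformly on }[c,d].\tag{5.8}$$

**Passage to the limit.** Put $q_0(L)=M\wedge\{2L(L-1)/(L+1)\}$. Without truncation its mean under $\mathrm E_1$ is $\mathrm E_1\{(L-1)^2/(L+1)\}>0$. We may thus fix $M$ so that $\inf_z\mathrm E_1\{q_0(L)|z\}>0$.

Take a subsequence along which $B_n$ converges in law to a continuous $B$. By Skorokhod's representation, we may assume that the following hold almost surely:

- $B_n\to B$ locally uniformly;
- the conclusions of Theorem 1 and the convergence in Lemma 2(a);
- $\Delta_n(1)/\varepsilon\to0$ and $\Delta_n(q_0)\to0$;
- $\varepsilon^{2\gamma}(n\ell)^{-1}\sum_{t_i\in J}(1+|\xi_i|)^{2+\gamma}\to0$.

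Fix such a realization, for which Lemma 3(c) also holds in Case I. Following Barles and Souganidis (1991), consider the upper and lower semicontinuous functions

$$\overline u(t)=\limsup_{n\to\infty,\,s\to t}u_n(s),\qquad \underline u(t)=\liminf_{n\to\infty,\,s\to t}u_n(s).$$

The fixed point equation reads

$$\sum_iK_\varepsilon(t_i-t)\big[g\{\varepsilon^2u_n(t_i),\hat L_i\}-\varepsilon^2u_n(t)\big]=0.\tag{5.9}$$

To bound its nonlinear term, fix $\rho>0$ and a continuous $v_0\ge0$ on $[c,d]$. For $t_i\in[c,d]$, let $m_i^+$ and $m_i^-$ be the maximum and minimum of $m(\varepsilon^2u,\hat L_i^*)$ over $u\ge0$ with $|u-v_0(t_i)|\le\rho$. Both are positive. Each is attained at an end of the range of $u$ determined by the sign of $\xi_i$.

For $0\le p\le1/2$ and $\xi>-1$,

$$|m(p,1+\xi)-1-\xi+p\,\xi(1+\xi)|\le2p^{1+\gamma}(1+|\xi|)^{2+\gamma}.$$

Hence the functions $S_n$ built from $m_i^\pm$ converge uniformly to continuous functions $S^\pm$. On $[c,d]$, $S^\pm-B$ is $C^1$ with derivative $-\tau^2v_0+O(\rho)$, so that

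$$\mathcal D_{S^\pm}v=\mathcal D_Bv-\{\tau^2v_0+O(\rho)\}v.\tag{5.10}$$

**Lemma 5.** (a) $\overline u<\infty$ on the rescaled gap. (b) In Case I, $\underline u>0$ on $\mathbb R$.

**Proof.** (a) Let $[c,d]$ lie in the gap. Apply Lemma 4 with $m_i=\hat L_i$ on $[c,d]$, and put

$$D(t)=(t-c)(d-t),\qquad w=D^{-2},\qquad v_n=e^{-\Phi_n}w.$$

If $d=1$ is free, replace $d$ in $D$ by a number exceeding one by so little that $(e^{-\Phi}w)'(1)>0$. Then $\mathcal E_nv_n\ge0$ for large $n$.

Let $A_n$ be the maximum of $u_n/v_n$ on the interval, attained at $t_n^*$. Suppose that $A_n\to\infty$ along a subsequence. Since $\varepsilon^2A_nv_n(t_n^*)$ is a value of $\hat\pi$ in the gap, it tends to zero. Thus $\varepsilon/D(t_n^*)\to0$. On the window at $t_n^*$ we therefore have $v_n=\{1+o(1)\}v_n(t_n^*)$ and $\varepsilon^2A_nv_n\le1/2$.

For $p\le1/2$,

$$g(p,L)=pL-\frac{p^2L(L-1)}{1+p(L-1)}\le pL-p^2q_0(L).$$

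Insert $u_n\le A_nv_n$ into (5.9) at $t_n^*$, and apply (5.1) to $q_0$. This gives

$$0\le A_n\mathcal D_nv_n(t_n^*)-A_n^2v_n(t_n^*)^2/C.$$

Lemma 4 gives $\mathcal D_nv_n(t_n^*)\le CD(t_n^*)^{-4}\le Cv_n(t_n^*)^2$. Hence $A_n$ is bounded, a contradiction.

(b) Take $R$ with $\zeta>0$, and let $\psi$ be the eigenfunction in Lemma 3(c). Continue $w=e^\Phi\psi$ to $[-R-1,R+1]$ as a solution of $\mathcal A_Bw=\zeta w$. Then

$$\mathcal A_B(w+\delta w^2)=\zeta w+\delta\kappa w'^2+O(\delta w^2).$$

For small $\delta>0$ this is positive on all of $[-R,R]$, because $w'(\pm R)\ne0$. Thus $v=e^{-\Phi}(w+\delta w^2)$ is positive on $(-R,R)$, is negative just outside, and satisfies $\mathcal D_Bv>0$ on $[-R,R]$.

Take $v_0=0$ on $[-R-1,R+1]$, and choose $\rho$ so small that $\mathcal D_{S^-}v>0$ on $[-R,R]$. Construct $v_n$ as in (5.8) from $m_i^-$. The minimum $A_n$ of $u_n/v_n$ over $(-R,R)$ is positive and is attained at some $t_n^*$.

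Suppose that $A_n\to0$ along a subsequence. For large $n$, each $t_i$ in the window at $t_n^*$ then satisfies

$$g\{\varepsilon^2u_n(t_i),\hat L_i\}\ge\varepsilon^2A_nv_n(t_i)\,m_i^-.$$

This follows from monotonicity of $g$ when $v_n(t_i)>0$, and it is trivial otherwise. Now (5.9) gives $\mathcal D_nv_n(t_n^*)\le0$, contradicting (5.8). So $\liminf A_n>0$, and $R$ may be arbitrarily large. ∎

**Lemma 6.** Let $v$ be a positive, finite solution of (5.3) on $[c,d]\subset J$.

(a) If $[c,d]$ lies in the rescaled gap and $\overline u\le v$ at the fixed ends, then $\overline u\le v$ on $[c,d]$.

(b) If $\underline u\ge v$ at the fixed ends, then $\underline u\ge v$ on $[c,d]$.

**Proof.** (a) Suppose that $A=\max\overline u/v>1$. This number is finite by Lemma 5. Put $v_0=Av$ and $\tilde v(t)=e^{\delta t}v(t)$ with $\delta>0$. By (5.10),

$$\mathcal D_{S^+}\tilde v=(1-A)\tau^2v^2+O(\rho+|\delta|).\tag{5.11}$$

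Choose $\rho$ small, and then $\delta$ much smaller, so that this is negative on $[c,d]$. Construct $v_n$ from $\tilde v$ and $m_i^+$ as in (5.8). At a free end $\tilde v'>0$, so $\mathcal E_nv_n\ge0$. Hence $\mathcal D_nv_n<0$ on $[c,d]$ for large $n$.

Let $A_n=\max_{[c,d]}u_n/v_n$, attained at $t_n^*$. Along a subsequence, $A_n$ converges to $A+O(\delta)$. For small $\delta$, the hypothesis then keeps $t_n^*$ away from the fixed ends, and $|A_nv_n-v_0|\le\rho$. On the window at $t_n^*$, therefore,

$$g\{\varepsilon^2u_n(t_i),\hat L_i\}\le\varepsilon^2A_nv_n(t_i)\,m_i^+.$$

Equation (5.9) yields $\mathcal D_nv_n(t_n^*)\ge0$, a contradiction.

(b) Suppose that $A=\min\underline u/v\in[0,1)$. Use $m_i^-$, $\delta<0$ and $A_n=\min_{[c,d]}u_n/v_n>0$. The right side of (5.11) is now positive and $\mathcal E_nv_n\le0$, so $\mathcal D_nv_n>0$. Since $\hat L_i\ge\hat L_i^*$, we have $g\{\varepsilon^2u_n(t_i),\hat L_i\}\ge\varepsilon^2A_nv_n(t_i)m_i^-$ on the window at the minimizer. Then (5.9) gives $\mathcal D_nv_n\le0$ there, again a contradiction. ∎

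**Proof of Theorems 2 and 3.** In Case I, Lemmas 5 and 6 give

$$U^0_{-R,R}\le\underline u\le\overline u\le U^\infty_{-R,R}\quad\text{on }(-R,R).$$

By Lemma 3(c), both $\underline u$ and $\overline u$ equal the unique positive solution of (5.3) on $\mathbb R$.

In Case II, the same lemmas give $\overline u\le U^\infty_{c,d}$ whenever $[c,d]\subset G$. By Condition (B), there are intervals $[c,d]$ decreasing to $[a,b]$ with $\pi>0$ at their fixed ends. At those ends $\underline u=\infty$, by Theorem 1. Lemma 6(b), applied to each $U^M_{c,d}$, gives $\underline u\ge U^\infty_{c,d}$. By Lemma 3(b), $\underline u=\overline u=U^\infty_{a,b}$ on $G$.

In either case, $u_n$ converges locally uniformly to the positive solution driven by $B$. When Lemma 2(b) identifies the law of $B$, the limit law does not depend on the subsequence. This proves parts (b) and (c) of Theorem 3.

For part (a), put $r=r_n/\varepsilon^2$ and $s=s_n/\ell$. These constants satisfy

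$$\frac{\kappa}{2s^2}=\frac{\tau}{\sqrt{fs}}=\tau^2r.$$

By Brownian scaling, $U(t)=u(st)/r$ transforms (5.3) into (2.2). Existence, uniqueness and stationarity were shown in the proof of Lemma 3(c).

For Theorem 2, every subsequence has a further subsequence along which $\hat\pi(z)/\varepsilon^2$ converges in law to a variable with values in $(0,\infty)$. This includes the critical case with estimated $\boldsymbol\eta$, since the argument in Case II used only continuity of $B$. The first assertion follows.

It remains to treat the integral. In Case I, $\sqrt n\,\varepsilon^2\to\infty$. For every $M$, Fubini's theorem and bounded convergence then show that the expected length of $\{z\in G:\sqrt n\,\hat\pi(z)\le M\}$ tends to zero. In Case II, $\sqrt n\,\varepsilon^2$ is bounded below and $\int_GU^\infty_{a,b}=\infty$ by (5.5), so Fatou's lemma applies. In both cases $\sqrt n\int_G\hat\pi\to\infty$ in probability. ∎

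**Proof of Theorem 4.** (a) For $x\ge0$, the normalized local score at $p=x/\sqrt{nh}$ is

$$\frac1{\sqrt{nh}}\sum_iK\Big(\frac{Z_i-z_0}h\Big)\frac{\xi_i}{1+x\xi_i/\sqrt{nh}}=\Psi_n-xf(z_0)\tau^2(z_0)+o_p(1),$$

where $\Psi_n=(nh)^{-1/2}\sum_iK\{(Z_i-z_0)/h\}(L_i-1)$. The expansion follows from the moment bound in the proof of Lemma 2; estimating $\boldsymbol\eta$ contributes $O_p(\sqrt h)$. The variable $\Psi_n$ is asymptotically normal with variance $\nu f(z_0)\tau^2(z_0)$. Since the score decreases in $x$, the claim follows.

(b) We have $nr_n^2s_nf(z_0)\tau^2(z_0)=1$. Under the original law, the log-likelihood ratio of the alternative is

$$\sum_i\log\Big[1+r_n\,\mu\Big(\frac{Z_i-z_0}{s_n}\Big)(L_i-1)\Big].$$

By Taylor expansion and Lemma 2, it converges to $\int\mu\,dW-\frac12\int\mu^2$. This convergence is joint with that in Theorem 3(a), with the same $W$, because both are determined by $B_n$. The alternatives are thus contiguous. Le Cam's third lemma and the Cameron–Martin formula replace $W'$ by $W'+\mu$ in (2.2).

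The covariance of $\Psi_n$ with the linear term of the log-likelihood ratio is $O(r_n\sqrt{nh})=O\{(nh)^{-1/6}\}$. Le Cam's third lemma therefore leaves the limit in (a) unchanged. ∎
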